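\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bs}{\boldsymbol}

\begin{document}

\title{Spatially Coupled Sparse Regression Codes Achieve the Holevo Capacity of Memoryless Classical-Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spatially coupled sparse regression codes (SC-SPARCs) reach the mutual information of a large class of classical memoryless channels under message passing. When the outputs are quantum states, the corresponding limit is the Holevo information, which is generally lost if the outputs are measured separately. We prove that the same Gaussian ensemble reaches this limit on every memoryless classical-quantum channel. Take any rate below the Holevo information of a Gaussian input and a sufficiently large fixed section size. After each of the $n$ outputs is reduced to finite dimension, a decoder with $O(n^2)$ ideal gates and one probe of constant dimension exceeds a prescribed section error rate with probability $e^{-\Omega(n)}$. A scalar input map and an outer code then give the Holevo capacity, with exponentially small message error probability. The decoding wave is governed by the Kubo--Mori Fisher information. The quantum union bound is of no use at fixed section size, and we replace it by operator inequalities showing that the decoder barely moves averages of single-output observables.
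\end{abstract}

\begin{IEEEkeywords}
Sparse regression codes, spatial coupling, classical-quantum channels, Holevo capacity, Kubo--Mori information
\end{IEEEkeywords}

\section{Introduction}

Joseph and Barron introduced sparse regression codes (SPARCs) for the Gaussian channel \cite{JB12}. A codeword is a sum of $L$ columns of a random design matrix, one from each of $L$ sections of size $M$. With a suitable power allocation, these codes reach capacity in polynomial time under successive threshold decoding \cite{JB14}, iterative soft decisions \cite{BC12} and approximate message passing (AMP) \cite{RGV17}.

Spatial coupling is a second route to capacity \cite{BK17,RHV21}, and it does not have to be tuned to the channel. Barbier, Dia and Macris proved threshold saturation for the state evolution (SE) of generalized AMP (GAMP) on a large class of memoryless channels \cite{BDM19}. Liu, Xu and Hou described the decoding wave on such channels directly \cite{LXH24}. Under Lipschitz and convexity assumptions, they gave a bound on the probability of an excess section error rate that is exponentially small in $n/(\log M)^{2T}$, where $T$ is the number of iterations. They also noted that power allocation had not been proved to work on general channels. Later work treats rotationally invariant designs on the Gaussian channel \cite{LFF25}.

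The wave argument of \cite{LXH24} sees the channel only through a Fisher information curve $f_{\rm out}$. It uses three facts: the curve is nonnegative, it is nonincreasing, and its area is twice the mutual information. This suggests that the universality of SC-SPARCs may go beyond classical channels. The outputs of an optical link, for example, are quantum states, and its capacity is given by the Holevo information \cite{Hol98,SW97}. We show that the Kubo--Mori Fisher information has the same three properties, with the Holevo information in place of the mutual information. The difficulty is to find a decoder that follows this curve. GAMP reads each output many times, while a quantum output is disturbed by being read. Measuring every output first loses rate unless the states commute \cite{Hol73}.

Sequential decoders reach the Holevo information with one gentle test per codeword, hence exponentially many tests \cite{GLM12,Sen11,WGTL12}. Polar codes need only linearly many measurements \cite{WG13}, but that construction does not supply circuits for them. Belief propagation with quantum messages gives efficient decoders for pure states and their heralded mixtures \cite{Ren17,PR25,MPPR26}. Sequential decoding is usually analyzed with the quantum union bound \cite{Sen11,Gao15}, which needs the error probabilities of all tests to have a small sum. For a SPARC with fixed $M$, the available bound on that sum grows linearly in $n$.

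\textit{Main contributions:} We keep the ensemble of \cite{LXH24} and give it a quantum decoder that reads each column once.
\begin{itemize}
\item For finite-dimensional, uniformly full-rank outputs and any positive base matrix with a terminal seed, the Kubo--Mori information determines a threshold rate. Below it, for large $M$ and $L$, an excess section error rate has probability at most $e^{-\kappa n}$, with $\kappa$ independent of $M$ (Theorem~\ref{thm:main}). Above it, no successive decoder has a vanishing section error rate (Theorem~\ref{thm:converse}).
\item With an input map and an outer code, SC-SPARCs achieve the Holevo capacity of every memoryless classical-quantum channel. The decoder applies one fixed operation to each output and then $O(n^2)$ ideal gates (Theorem~\ref{thm:capacity}). No continuity in the input is needed. Power allocation also suffices, which settles the point raised in \cite{LXH24}.
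\item For a finite input alphabet and a fixed output dimension, one design matrix and one decoder serve all channels whose Holevo information exceeds the rate by a fixed margin (Theorem~\ref{thm:blind}).
\end{itemize}

Several ingredients come from earlier work. Threshold decoding is from \cite{JB14}, and the area identity and the wave estimate follow \cite{BDM19,RHV21,LXH24}. The Kubo--Mori information appears in large deviation estimation \cite{Hay02} and in the quantum de Bruijn identity \cite{KS14}. Our test is built on the log-likelihood ratio of Nussbaum and Szko\l{}a \cite{NS09,Li14}, and reads it with a pointer, as in measurements of quantum work \cite{RCP14}. Adding noise to make measurements on product states gentle is an idea of \cite{AR19,BO21}. The new step is Lemma~\ref{lem:disturb}, which controls the accumulated disturbance of linearly many noncommuting tests even when linearly many of them err.

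The scope of the results should be kept in mind. Polynomial-time codes at the Holevo capacity can also be built by concatenating short codes decoded by brute force \cite{For66}. Our theorems concern the dense SPARC ensemble, for which we know of no earlier efficient decoder reaching the Holevo information of general channels. The decoder makes hard decisions and is not GAMP. We do not obtain a section size polynomial in the inverse gap to capacity.

\textit{Notation:} Logarithms are natural, $\ii=\sqrt{-1}$, and $Z$ is a standard Gaussian variable. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_1$ for the trace norm, and $D(\cdot\|\cdot)$ for the quantum relative entropy. Inequalities between Hermitian operators refer to the semidefinite order. An operator on one tensor factor acts as the identity on the others.

\section{Settings}

\subsection{Channel and Code Structure}

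A memoryless classical-quantum channel is a measurable map $z\mapsto S_z$ from $\mathbb R$ to the density operators on a separable Hilbert space. The codeword $\bs x\in\mathbb R^n$ produces the state $S_{x_1}\otimes\cdots\otimes S_{x_n}$. The Holevo information of a Gaussian input is
\begin{equation}
\chi=\E\, D(S_Z\,\|\,\E S_Z).
\end{equation}
Two cases are of particular interest.
\begin{itemize}
\item \textbf{Classical channels.} A finite output alphabet corresponds to diagonal matrices. We also allow an arbitrary kernel $P_{\rm out}(y|z)$, with $\chi=I(Z;Y)$.
\item \textbf{Other input alphabets.} Given a channel $x\mapsto T_x$ on any alphabet, put $S_z=T_{\pi(z)}$ for a step function $\pi$, the \emph{input map}. Every finitely supported input law is the law of some $\pi(Z)$. Hence the supremum of $\chi$ over $\pi$ is the Holevo capacity of $T$, which is its operational capacity \cite{Hol98,SW97}.
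\end{itemize}

The decoder is defined under the following condition.

\begin{assumption}\label{as:channel}
The states act on $\mathbb C^d$ with $d<\infty$, and there is $\lambda>0$ with $S_z\ge\lambda I$ for all $z$.
\end{assumption}

\begin{proposition}\label{prop:reduce}
For every channel and every $\chi'<\chi$, there is an operation on a single output after which the channel satisfies Assumption~\ref{as:channel} and has Holevo information greater than $\chi'$.
\end{proposition}

The codeword is $\bs x=\bs A\bs\beta$, where $\bs A\in\mathbb R^{n\times ML}$ and $\bs\beta$ has one entry equal to $1$ in each of its $L$ sections and zeros elsewhere. We put
\begin{equation}
b=\log M,\qquad R=Lb/n .
\end{equation}
The rows and the sections are each divided into $\Gamma$ consecutive blocks of equal size. The entries of $\bs A$ are independent, with law $\mathcal N(0,W_{rc}/L)$ in block $(r,c)$. The column blocks $c_0<c\le c_1$ carry information. The remaining blocks are fixed and form the seed, so the effective rate is $R(c_1-c_0)/\Gamma$.

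\begin{assumption}\label{as:base}
All $W_{rc}$ are positive, $\frac1\Gamma\sum_cW_{rc}=1$ for every $r$, and $0\le c_0<c_1<\Gamma$.
\end{assumption}

In particular, the $x_i$ are independent standard Gaussians. The coupled ensemble of \cite{LXH24} has parameters $\omega\ge1$, $0<\rho<1$ and $\Gamma>8\omega$. It uses $c_0=4\omega$, $c_1=\Gamma-4\omega$ and
\begin{equation}\label{eq:base}
W_{rc}=\begin{cases}(1-\rho)\Gamma/\gamma_r,&|r-c|\le\omega,\\ \rho\,\Gamma/(\Gamma-\gamma_r),&|r-c|>\omega,\end{cases}
\end{equation}
where $\gamma_r$ counts the blocks $c$ with $|r-c|\le\omega$. The section error rate $\epsilon_{\rm sec}$ is the number of wrongly decoded information sections divided by $L$.

\subsection{Quantum Decoder for SC-SPARCs}

Define
\begin{equation}
\begin{gathered}
S(p,\sigma)=\E\, S_{p+\sqrt\sigma Z},\qquad h(p,\sigma)=\log S(p,\sigma),\\
\sigma_{rc}=\frac1\Gamma\sum_{c'\ge c}W_{rc'}.
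\end{gathered}
\end{equation}
While it works on block $c$, the decoder holds an estimate $\hat{\bs p}$ of the contribution of the earlier blocks to $\bs x$. For a row $i$ in block $r$, abbreviate $\sigma_i=\sigma_{rc}$ and $v_i=W_{rc}/L$. For a candidate column $\bs a$, put
\begin{equation}\label{eq:u}
\begin{gathered}
S_i^0=S(\hat p_i,\sigma_i),\qquad S_i^a=S(\hat p_i+a_i,\sigma_i-v_i),\\
u_i(t)=(S_i^a)^{\ii t}(S_i^0)^{-\ii t},\qquad u(t)=\bigotimes_{i=1}^nu_i(t).
\end{gathered}
\end{equation}

Fix $\delta\in(0,\frac12]$. We first describe the probe as a system with Hilbert space $L^2(\mathbb R,\dd t)$ and pointer observable $q=-\ii\,\dd/\dd t$. Its initial state and the acceptance projection are
\begin{equation}
g(t)=\Big(\frac{2\delta b}{\pi}\Big)^{1/4}e^{-\delta bt^2},\quad \Pi=\mathbf 1\{q\ge(1+2\delta)b\}.
\end{equation}
Let $\tau=\delta^{-1/2}$. For $|t|\le\tau$, let $[t]$ be $t$ rounded toward zero to a multiple of $M^{-3}$. For $|t|>\tau$, let $[t]=0$. Let $U$ be the unitary of multiplication by $u([t])$, and write $G\psi=g\otimes\psi$.

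The \emph{test} of $\bs a$ attaches a fresh probe, applies $U$ and measures $\Pi$. On rejection it applies $U^\dagger$. In both cases it then discards the probe. Acceptance and rejection thus correspond to the operators
\begin{equation}\label{eq:kraus}
K_1=\Pi UG,\quad K_0=U^\dagger(I-\Pi)UG=G-U^\dagger K_1.
\end{equation}
If all states commute, multiplication by $u(t)$ shifts $q$ by the log-likelihood ratio. Up to rounding, the test then compares that ratio, plus Gaussian noise of variance $\delta b$, with a threshold.

\begin{algorithm}[h]
\caption{One-pass quantum decoder}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Design matrix $\bs A$, the $n$ channel outputs.
\STATE $\hat{\bs p}\leftarrow$ sum of the selected columns in blocks $1,\dots,c_0$
\FOR{$c=c_0+1$ to $c_1$}
\FOR{each section $\ell$ of block $c$, in order}
\STATE Test all $M$ columns of section $\ell$, in order
\STATE Choose the first accepted column, or the first column if none is accepted
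\ENDFOR
\STATE Add the columns chosen in block $c$ to $\hat{\bs p}$
\ENDFOR
\RETURN the indices of the chosen columns
\end{algorithmic}
\end{algorithm}

The probe can be taken finite-dimensional without changing the test. The function $[t]$ takes $J\le2\tau M^3+1$ values $t_j$. If $P_j$ is multiplication by $\mathbf 1\{[t]=t_j\}$, then $U=\sum_jP_j\otimes u(t_j)$. Before the measurement, the probe stays in the span of the $J$ orthogonal vectors $P_jg$. Since the probe is discarded, the rest of the test amounts to measuring it with the effects $\Pi$ and $(I-\Pi)P_j(I-\Pi)$, compressed to that span, and applying $u(t_j)^\dagger$ on outcome $j$.

A test therefore uses $n$ unitaries that each couple the probe to one output, one measurement of the probe, and at most $n$ unitaries on single outputs. For fixed $d$, $\delta$, $R$ and $M$, Algorithm~\ref{alg} uses $O(n^2)$ gates. Here and below we allow arbitrary noiseless two-qubit gates, exact real arithmetic and exact evaluation of the Gaussian integrals $S(p,\sigma)$.

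\section{Decoding Progression According to the Kubo--Mori Information}

Assumption~\ref{as:channel} is in force in this section. The Kubo--Mori information of a state $S$ in the Hermitian direction $X$ is
\begin{equation}
\mathcal J(S,X)=\int_0^\infty\Tr\big[X(S+s)^{-1}X(S+s)^{-1}\big]\dd s .
\end{equation}
The integral formula for the derivative of the logarithm gives $\mathcal J(S,\partial_pS)=\Tr[\partial_pS\,\partial_ph]$. The quantum counterpart of $f_{\rm out}$ is
\begin{equation}
f(\sigma)=\E\,\Tr[\partial_pS\,\partial_ph]\big(\sqrt{1-\sigma}\,Z,\sigma\big),\quad 0<\sigma\le1 .
\end{equation}

\begin{proposition}\label{prop:mono}
The function $f$ is continuous, nonnegative and nonincreasing on $(0,1]$.
\end{proposition}

\begin{proposition}\label{prop:area}
Let $\Psi(\sigma)=\E\,\Tr[Sh](\sqrt{1-\sigma}\,Z,\sigma)$. Then $\Psi'=-f/2$ on $(0,1)$, and
\begin{equation}
\chi=\Psi(0+)-\Psi(1)=\frac12\int_0^1f(\sigma)\,\dd\sigma .
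\end{equation}
\end{proposition}

Propositions~\ref{prop:reduce}--\ref{prop:area} are proved in Appendix~\ref{app:prop}. Define
\begin{equation}\label{eq:F}
F_c=\frac1\Gamma\sum_{r=1}^\Gamma W_{rc}f(\sigma_{rc}),\qquad R_W=\frac12\min_{c_0<c\le c_1}F_c .
\end{equation}
In the classical SE with large $M$, the wave passes block $c$ when $F_c>2R$ \cite{RHV21,LXH24}. We will prove the same rule for Algorithm~\ref{alg}. The next lemma bounds $R_W$ for three designs.

\begin{lemma}\label{lem:wave}
(a) For the coupled ensemble \eqref{eq:base},
\begin{equation}
R_W\ge\frac12\int_{s_1}^1f(\sigma)\,\dd\sigma,\qquad s_1=\rho+\frac{1-\rho}{2\omega+1}.
\end{equation}
(b) If $0<R<\chi$ and $\Gamma$ is large, there is a power allocation $W_{rc}=W_c$ with $c_0=1$, $c_1=\Gamma-1$ and $R_W>R$.

\noindent(c) For the uncoupled design $W_{rc}=1$ with $c_0=0$, we have $R_W=f(1)/2$.
\end{lemma}

\begin{proof}
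(a) Let $c$ be an information block and $r=c-\omega-1+m$, where $1\le m\le2\omega+1$. Then $\gamma_r=2\omega+1$, and exactly $m$ blocks $c'\ge c$ lie in the band of row $r$. Hence
\[
\sigma_{rc}\le s_m:=\rho+\frac{(1-\rho)m}{2\omega+1}.
\]
By Proposition~\ref{prop:mono},
\[
F_c\ge\frac{1-\rho}{2\omega+1}\sum_{m=1}^{2\omega+1}f(s_m)\ge\int_{s_1}^1f(\sigma)\,\dd\sigma .
\]

(b) Choose $0<s_-<s_+<1$ with $f(s_+)>0$ and $\int_{s_-}^{s_+}f>2R$. Choose points $s_+=z_2>\cdots>z_\Gamma=s_-$ that split this integral into equal parts. Put $z_1=1$, $z_{\Gamma+1}=0$ and $W_c=\Gamma(z_c-z_{c+1})$. Then $F_c=\Gamma(z_c-z_{c+1})f(z_c)$. Since $f$ is continuous and positive on $[s_-,s_+]$, this tends to $\int_{s_-}^{s_+}f$ as $\Gamma\to\infty$, uniformly in $2\le c<\Gamma$.

(c) Here $F_c=f(1-(c-1)/\Gamma)$, which is smallest at $c=1$.
\end{proof}

\noindent\textbf{Remark 1.} The gain over measuring first is visible without coupling. Let $\mathsf X,\mathsf Z$ be Pauli matrices and
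\[
S_z=\tfrac12\big(I+\alpha\mathsf Z+\gamma\,\mathrm{sign}(z)\mathsf X\big),\quad \alpha,\gamma>0,\ \alpha^2+\gamma^2<1 .
\]
Then $f(1)=(2\gamma^2/\pi)\operatorname{artanh}(\alpha)/\alpha$. If a fixed measurement is applied to each output, the resulting classical channel has $f_{\rm out}(1)\le2\gamma^2/\pi$, which is the symmetric logarithmic derivative bound \cite{BC94}. The large-$M$ GAMP threshold computed in \cite{BDM19} is $f_{\rm out}(1)/2$. So $R_W$ exceeds it by at least the factor $\operatorname{artanh}(\alpha)/\alpha$, which is unbounded as $\alpha\to1$.

\section{Non-asymptotic Performance of the Quantum Decoder}

We prove the main bound in a form that tolerates an inexact channel model and faults in the stored outputs. A run of the decoder is \emph{$\eta$-perturbed} if it departs from the description above only in the following two ways.
\begin{itemize}
\item The actual channel is a memoryless channel $S'$ with $\sup_z\|S'_z-S_z\|_1\le\eta$.
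\item Before each test, a jammer may apply any quantum operation to its own memory and a set of outputs. The sizes of these sets add up to at most $\eta n$. The jammer may know $\bs\beta$, $\bs x$ and everything the decoder has read or observed so far. It has no other access to $\bs A$.
\end{itemize}
An ordinary run is $\eta$-perturbed for every $\eta$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:channel} and~\ref{as:base} hold. Let $0<R<R_W$, and choose $\delta\in(0,\frac12]$ with $(1+6\delta)R<R_W$. There is $\eta>0$ with the following property. For every $\epsilon>0$ there are $\kappa>0$, $M_0$ and $L_0$ such that, for all $M\ge M_0$ and $L\ge L_0$, every message and every $\eta$-perturbed run of Algorithm~\ref{alg},
\begin{equation}\label{eq:main}
\mathbb P(\epsilon_{\rm sec}>\epsilon)\le e^{-\kappa n}.
\end{equation}
The probability is over $\bs A$ and the measurement outcomes.
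\end{theorem}

The constants in the proof are locally uniform in $R$, so rounding $n$ and $L$ to multiples of $\Gamma$ is harmless.

\begin{theorem}\label{thm:capacity}
(a) Take any memoryless channel, classical or quantum, and $0<R<\chi$. Process each output as in Proposition~\ref{prop:reduce} with $\chi'=R$. Then the conclusion of Theorem~\ref{thm:main} holds for the ensemble \eqref{eq:base} whenever $\rho$ and $1/\omega$ are small enough. It also holds for the power allocation of Lemma~\ref{lem:wave}(b).

\noindent(b) Take any memoryless classical-quantum channel and any rate below its Holevo capacity. For all large $n$, there is a code of at least this rate, consisting of an outer code, an SC-SPARC with fixed $M$ and an input map, whose average message error probability is $e^{-\Omega(n)}$. Its decoder uses one fixed operation on each output, followed by $O(n^2)$ gates and classical operations.
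\end{theorem}

Call a decoder \emph{successive} if, for each $\ell$, its estimate of section $\ell$ is the outcome of a measurement on the $n$ outputs that depends only on the first $\ell$ sections of $\bs A$. Algorithm~\ref{alg} is successive. Its threshold cannot be improved within this class, at any computational cost.

\begin{theorem}\label{thm:converse}
Let Assumptions~\ref{as:channel} and~\ref{as:base} hold, let $R>R_W$, and let the message be uniform. There is $\epsilon>0$ such that, for all large $M$ and $L$, every successive decoder has $\E\,\epsilon_{\rm sec}\ge\epsilon$.
\end{theorem}

The last result is a SPARC version of universal classical-quantum coding \cite{Hay09}.

\begin{theorem}\label{thm:blind}
Fix $d<\infty$, an input map $\pi$ to a finite alphabet $\mathcal X$, and $0<R_0<\chi_0$. Let $\mathcal K$ be the set of channels $(T_x)_{x\in\mathcal X}$ on $\mathbb C^d$ for which $z\mapsto T_{\pi(z)}$ has $\chi\ge\chi_0$. There is $\kappa>0$ such that the following holds for all large $n$. One SC-SPARC with a fixed design matrix, an outer code and pilot symbols has overall rate at least $R_0$, and one decoder with $O(n^2)$ gates gives it average message error probability at most $e^{-\kappa n}$ on every channel in $\mathcal K$.
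\end{theorem}

\textbf{Proof outline:} We condition on the codeword and reveal the columns as they are tested. A column outside the message is then a fresh Gaussian vector, and a selected column is an increment of a Gaussian bridge. In both cases, averages of products of the operators $u(t)$ factor over the outputs.

A column outside the message is accepted with probability at most $M^{-1-\delta}$, whatever the state of the outputs. A selected column is accepted with high probability as long as one sum of single-output observables is near its initial value, which is about $bF_c/(2R)$. It is therefore enough to preserve these sums, even if the full state changes greatly.

We bound their exponential moments. All columns outside the message together cost a factor $e^{4L}$, and $L=nR/\log M$ is a small fraction of $n$. Accepted columns of the message contribute at second order in the exponential parameter. Rejected ones cost a power of $M$ each, but they are rare. The full proof of Theorem~\ref{thm:main} is in Appendix~\ref{app:conc}, and the other theorems are proved in Appendix~\ref{app:rest}.

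\section{Future Work}

The main open question is whether there is a quantum decoder with soft decisions that saturates the optimal threshold at each fixed $M$, as the classical SE does \cite{BDM19}. Our argument relies on most tests having an almost certain outcome, so it does not cover that regime. It would also be useful to treat fast transform designs, where the columns are no longer independent, and to allow noise in the probe.

\appendix

\subsection{Proofs of the propositions}\label{app:prop}

\begin{proof}[Proof of Proposition~\ref{prop:reduce}]
Embed the output space in $\ell^2(\mathbb N)$, and let $E_d$ project onto the first $d$ coordinates. Define the quantum channel
\[
\mathcal N_d(S)=\Big(1-\frac1d\Big)\big(E_dSE_d+\Tr[(I-E_d)S]E_1\big)+\frac{\Tr S}{d^2}E_d .
\]
Its outputs satisfy Assumption~\ref{as:channel} with $\lambda=d^{-2}$, and $\mathcal N_d(S)\to S$ in trace norm for every state $S$. Joint lower semicontinuity of the relative entropy and Fatou's lemma give
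\[
\liminf_{d\to\infty}\E\,D\big(\mathcal N_d(S_Z)\,\|\,\mathcal N_d(\E S_Z)\big)\ge\chi .
\]
For a classical kernel, $I(Z;Y)$ is the supremum of the mutual information over finite partitions of the output space. Apply such a partition first, and then $\mathcal N_d$.
\end{proof}

Under Assumption~\ref{as:channel}, the spectrum of $S(p,\sigma)$ lies in $[\lambda,1]$. Differentiating the Gaussian kernel shows that each derivative of $S(p,\sigma)$ is bounded, uniformly in $p$, when $\sigma$ is bounded away from zero. The same then holds for $h$. We also have $\partial_\sigma S=\frac12\partial_p^2S$.

For either first derivative, $\partial h=\int_0^\infty(S+s)^{-1}\partial S\,(S+s)^{-1}\dd s$, and so $\Tr[S\,\partial h]=\Tr\partial S=0$. Differentiating once more in $p$ gives
\begin{equation}\label{eq:score}
\begin{gathered}
\Tr[S\,\partial_ph]=\Tr[S\,\partial_\sigma h]=0,\\
\Tr[S\,\partial_p^2h]=-\Tr[\partial_pS\,\partial_ph].
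\end{gathered}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:mono}]
Continuity follows from bounded convergence, and $\mathcal J\ge0$. For $s>0$, the pair $(S,\partial_pS)(p,\sigma+s)$ is the mean of $(S,\partial_pS)(p+\sqrt s\,Z,\sigma)$. The function $\mathcal J$ is jointly convex \cite{Lieb73}. Apply Jensen's inequality and average over $p\sim\mathcal N(0,1-\sigma-s)$ to get $f(\sigma+s)\le f(\sigma)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:area}]
By \eqref{eq:score},
\[
\begin{aligned}
\partial_\sigma\Tr[Sh]&=\Tr[\partial_\sigma S\,h],\\
\partial_p^2\Tr[Sh]&=\Tr[\partial_p^2S\,h]+\Tr[\partial_pS\,\partial_ph].
\end{aligned}
\]
Gaussian integration by parts and the heat equation give
\[
\Psi'=\E\big(\partial_\sigma-\tfrac12\partial_p^2\big)\Tr[Sh]=-f/2 .
\]
If $B$ is a Brownian motion, then $S(B_t,1-t)=\E[S_{B_1}\mid B_s,\,s\le t]$ converges almost surely to $S_{B_1}$ as $t\uparrow1$. Hence $\Psi(0+)=\E\Tr[S_Z\log S_Z]$. Since $S(0,1)=\E S_Z$, we get $\Psi(0+)-\Psi(1)=\chi$.
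\end{proof}

\subsection{Concentration along the decoding wave}\label{app:conc}

We work under the hypotheses of Theorem~\ref{thm:main}, with $M$ large. The letter $C$ and the constants in $O(\cdot)$ depend only on the channel, $W$, $R$ and $\delta$. Fix the message. Call the selected column $\bs a^\ell$ of section $\ell$ \emph{true} and the other columns \emph{false}. A \emph{fault} is the rejection of a true column or the acceptance of a false one. A section without faults is decoded correctly. Put
\[
\bs y^\ell=\sum_{\ell'\ge\ell}\bs a^{\ell'},\qquad V_{i\ell}=\operatorname{Var}y_i^\ell .
\]
The last column block is never tested. Hence, for every information section, $\sigma_i-v_i$ and $V_{i\ell}$ are at least $\min_{r,c}W_{rc}/\Gamma>0$. All the derivatives of $h$ used below are therefore bounded.

The \emph{history} at a given moment consists of $\bs x$, the true columns of the first $c_0$ blocks, the columns tested so far, and all classical outcomes so far. Let $\Omega$ be the state of the outputs given the history. Both $\Omega$ and the probabilities of past outcomes depend on $\bs A$ only through $\bs x$ and the listed columns. Hence, given the history, the next column has independent entries $a_i\sim\mathcal N(m_i,v_i')$, where
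\begin{equation}\label{eq:law}
(m_i,v_i')=\begin{cases}(0,\ v_i)&\text{for a false column},\\[2pt]
\Big(\dfrac{v_iy_i^\ell}{V_{i\ell}},\ v_i-\dfrac{v_i^2}{V_{i\ell}}\Big)&\text{for }\bs a^\ell .\end{cases}
\end{equation}

In Lemmas~\ref{lem:test}--\ref{lem:disturb}, $\E$ denotes expectation under \eqref{eq:law}, and $\hat{\bs p}$ is arbitrary. For a true column we assume $\|\bs y^\ell\|^2\le2n$. With $w_i=v_i+|m_i|$, we then have $v_i\le\min\{1,C/L\}$ and
\begin{equation}\label{eq:w}
\sum_iw_i\le Cn/L\le Cb .
\end{equation}
Suppose a matrix function $\varphi(a,v)$ has $\partial_a\varphi$, $\partial_a^2\varphi$ and $\partial_v\varphi$ bounded in norm by $K$ on $\mathbb R\times[0,v_i]$. Moving $v$ to $0$, expanding around $a=m_i$, and moving $m_i$ to $0$ gives
\begin{equation}\label{eq:taylor}
\|\E\,\varphi(a_i,v_i)-\varphi(0,0)\|\le2Kw_i .
\end{equation}
We also use the Gaussian bounds
\begin{equation}\label{eq:gauss}
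\begin{gathered}
|g(t+\ii s)|^2=e^{2\delta bs^2}g(t)^2,\\
\int g(t)^2e^{k|t|}\dd t\le2e^{k^2/(8\delta b)} .
\end{gathered}
\end{equation}

\subsubsection{Error probabilities of one test}

\begin{lemma}\label{lem:test}
(a) For a false column, $\E K_1^\dagger K_1\le M^{-1-\delta}I$.

\noindent(b) There is a constant $\kappa_0\in(0,\delta]$ with the following property. For a true column, put $\Lambda_i=\E\log S_i^a-\log S_i^0$. Let $H_i$ be Hermitian operators on the single outputs, determined by the history, with $\sum_i\|\Lambda_i-H_i\|\le\delta b$. Then $\E\|K_0\psi\|^2\le M^{-\kappa_0}$ for every unit vector $\psi$ in the spectral subspace $\{\sum_iH_i\ge(1+4\delta)b\}$.
\end{lemma}

\begin{proof}
We first remove the rounding. Let $U^\circ$ be multiplication by $u(t)$. For real $t,t'$ with $|t-t'|\le1$, the unitary
\[
u_i(t)^\dagger u_i(t')=(S_i^0)^{\ii t}(S_i^a)^{\ii(t'-t)}(S_i^0)^{-\ii t'}
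\]
equals $I$ at $(a_i,v_i)=(0,0)$, and its first and second derivatives in these variables are $O(|t-t'|)$. By \eqref{eq:taylor}, its mean is a contraction within $C|t-t'|w_i$ of $I$. Telescoping the tensor product gives $\|\E\,u(t)^\dagger u(t')-I\|\le Cb|t-t'|$. Also, $\int_{|t|>\tau}g^2\le2M^{-2}$. Hence, for every unit vector $\psi$,
\begin{equation}\label{eq:round}
\E\|(U-U^\circ)G\psi\|^2\le CbM^{-3}+8M^{-2}\le CM^{-2}.
\end{equation}

The function $\phi(t)=g(t)u(t)\psi$ is a finite sum of vectors multiplied by functions $g(t)e^{\ii kt}$ with $k$ real. Therefore $(e^{-sq}\phi)(t)=\phi(t+\ii s)$ for real $s$, and
\begin{equation}\label{eq:tilt}
\E\|e^{-sq}\phi\|^2=e^{2\delta bs^2}\!\int g(t)^2\Big\langle\psi,\bigotimes_iN_i(t,s)\,\psi\Big\rangle\dd t,
\end{equation}
where
\[
N_i(t,s)=(S_i^0)^{s+\ii t}\;\E\big[(S_i^a)^{-2s}\big]\;(S_i^0)^{s-\ii t}\ge0 .
\]

(a) For a false column, $\E S_i^a=S_i^0$, so $N_i(t,-\frac12)=I$. Since $\Pi\le e^{q-(1+2\delta)b}$, we obtain
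\[
\E\|\Pi\phi\|^2\le e^{-(1+2\delta)b+\delta b/2}=M^{-1-3\delta/2}.
\]
Together with \eqref{eq:round}, this proves (a) for large $M$.

(b) Let $0<s\le\frac12$. The first and second derivatives of $e^{-2sh}+2sh$ are $O(s^2)$. Applying \eqref{eq:taylor} to this function and to $h$ gives
\[
\E(S_i^a)^{-2s}=(S_i^0)^{-2s}-2s\Lambda_i+O(s^2w_i),\quad\|\Lambda_i\|\le Cw_i .
\]
The operators $(S_i^0)^{s\pm\ii t}$ are contractions within $C(s+|t|)$ of $I$. Hence
\[
N_i(t,s)=I-2s\Lambda_i+O\big(s(s+|t|)w_i\big).
\]
Using $I+X\le e^X$ for Hermitian $X$, we get
\[
N_i(t,s)\le\exp\big(-2sH_i+2s\|\Lambda_i-H_i\|+Cs(s+|t|)w_i\big).
\]
Tensor products preserve the order of positive operators. So the inner product in \eqref{eq:tilt} is at most
\[
\exp\big(-2s(1+3\delta)b+Cs(s+|t|)b\big).
\]
Now $I-\Pi\le e^{2s((1+2\delta)b-q)}$ and \eqref{eq:gauss} give
\[
\E\|(I-\Pi)\phi\|^2\le2\exp\big(-2s\delta b+Cs^2b\big).
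\]
Fix $s$ with $Cs\le\delta$. By \eqref{eq:round}, part (b) holds with $\kappa_0=s\delta/2$.
\end{proof}

\subsubsection{Disturbance caused by one test}

\begin{lemma}\label{lem:product}
Let $0<\theta\le3$ and $Y=\bigotimes_iY_i(a_i)$, where $Y_i\ge I/4$, $\|Y_i-I\|\le\theta$, and $Y_i$ is $\theta$-Lipschitz in $a_i$. If $u=u(t')^\dagger u(t)$ with $|t|,|t'|\le\tau$, then
\begin{equation}\label{eq:product}
\E\,u^\dagger Yu\le e^{C\theta(|t|+|t'|)b}\;\E Y .
\end{equation}
Moreover, there is a constant $C_1$ such that
\begin{equation}\label{eq:crude}
\E\,X^\dagger YX\le M^{C_1}\E Y\quad\text{for }X\in\{K_0,K_1,U^\dagger K_1\}.
\end{equation}
\end{lemma}

\begin{proof}
Put $T=|t|+|t'|$ and $\bar Y_i=\E Y_i$. As a function of $(a_i,v_i)$, the factor $u_i$ of $u$ is unitary, equals $I$ at the origin, and has first and second derivatives $O(T)$. Write
\[
\begin{aligned}
u_i^\dagger Y_iu_i-Y_i={}&\big[u_i^\dagger(\bar Y_i-I)u_i-(\bar Y_i-I)\big]\\
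&+\big[u_i^\dagger(Y_i-\bar Y_i)u_i-(Y_i-\bar Y_i)\big].
\end{aligned}
\]
By \eqref{eq:taylor}, the first bracket has mean $O(\theta Tw_i)$. The second has norm at most $2\|u_i-I\|\,\|Y_i-\bar Y_i\|$. Here
\[
\E\|u_i-I\|^2\le CT^2(m_i^2+v_i),\quad \E\|Y_i-\bar Y_i\|^2\le2\theta^2v_i .
\]
By Cauchy--Schwarz and $v_i\le1$, the second bracket also has mean $O(\theta Tw_i)$. Since $\bar Y_i\ge I/4$, we get
\[
\E\,u_i^\dagger Y_iu_i\le(1+C\theta Tw_i)\bar Y_i .
\]
Independence of the entries and \eqref{eq:w} give \eqref{eq:product}.

Expanding $U=\sum_jP_j\otimes u(t_j)$ writes each $X$ as a sum of at most $J^2$ terms $\phi\otimes u(t_{j'})^\dagger u(t_j)$. Each $\phi$ is a probe vector of norm at most $1$ that does not depend on $\bs a$. Cauchy--Schwarz and \eqref{eq:product} give $\E X^\dagger YX\le J^4e^{Cb}\,\E Y$, which is \eqref{eq:crude}.
\end{proof}

The next lemma is the main estimate. Its inequalities are between operators, so they apply to any state left by earlier tests.

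\begin{lemma}\label{lem:disturb}
There is a constant $\theta_0\in(0,\frac12]$ with the following property. Let $0<\theta\le\theta_0$ and $Y=\bigotimes_i(I+\theta O_i)$, where the $O_i$ are Hermitian and $\|O_i\|\le1$.

\noindent(a) For a true column, if each $O_i$ is a $1$-Lipschitz function of $a_i$, then
\[
\E\big[K_1^\dagger YK_1+M^{-C_1}K_0^\dagger YK_0\big]\le3e^{C\theta^2b}\;\E Y .
\]
(b) For a false column, if the $O_i$ do not depend on $\bs a$, then
\[
\E\big[K_1^\dagger YK_1+K_0^\dagger YK_0\big]\le(1+4/M)\,Y .
\]
\end{lemma}

\begin{proof}
(a) Since $\Pi\otimes Y\le I\otimes Y$,
\[
K_1^\dagger YK_1\le\int g(t)^2\,u([t])^\dagger Yu([t])\,\dd t .
\]
We have $|[t]|\le\min\{|t|,\tau\}$. By \eqref{eq:product} and \eqref{eq:gauss}, the mean of the right side is at most $2e^{C\theta^2b}\,\E Y$. The term with $K_0$ is bounded by \eqref{eq:crude}.

(b) We interpolate between Lemma~\ref{lem:test}(a) and \eqref{eq:crude}. For $X\in\{K_1,U^\dagger K_1\}$ and complex $z$, put
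\[
\Phi_X(z)=Y^{z/(2\theta)}\,X\,Y^{-z/(2\theta)} .
\]
Regard $\Phi_X(z)$ as a map from the output space to the square-integrable functions of $\bs a$ with values in the joint space of probe and outputs. It is analytic in $z$ and bounded on the strip $|\operatorname{Re}z|\le1$. Imaginary powers of $Y$ are unitary, so its norm depends only on $\operatorname{Re}z$.

Lemma~\ref{lem:test}(a) gives $\|\Phi_X(0)\|^2\le M^{-1-\delta}$. The factors of $Y^{\pm1/\theta}$ have spectrum in $[\frac14,4]$, so \eqref{eq:crude} applies to these two operators and gives $\|\Phi_X(\pm1)\|^2\le M^{C_1}$. By Hadamard's three-lines theorem,
\begin{equation}\label{eq:three}
\|\Phi_X(\pm\theta)\|^2\le M^{-(1+\delta)(1-\theta)+C_1\theta}\le1/M
\end{equation}
if $\theta_0$ is small enough.

By \eqref{eq:kraus} and the identity $G^\dagger U^\dagger K_1=K_1^\dagger K_1$,
\[
\begin{aligned}
K_0^\dagger YK_0={}&Y-YK_1^\dagger K_1-K_1^\dagger K_1Y\\
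&+(U^\dagger K_1)^\dagger Y(U^\dagger K_1).
\end{aligned}
\]
Add $K_1^\dagger YK_1$, take the mean, and multiply by $Y^{-1/2}$ on both sides. The two terms of the form $X^\dagger YX$ become $\Phi_X(\theta)^\dagger\Phi_X(\theta)$. The two cross terms become $-\Phi_{K_1}(-\theta)^\dagger\Phi_{K_1}(\theta)$ and its adjoint. By \eqref{eq:three}, each of the four has norm at most $1/M$.
\end{proof}

\subsubsection{The observable that drives the wave}

Fix an information section $\ell$ in block $c$. Let $\bs p$ be the sum of the true columns in the blocks before $c$, and write $\bs y=\bs y^\ell$. Let $\langle y\rangle_B$ denote $y$ clipped to $[-B,B]$, and define
\begin{equation}\label{eq:H}
H_i=v_i\Big[\frac{\langle y_i\rangle_B}{V_{i\ell}}\,\partial_ph+\frac12\partial_p^2h-\partial_\sigma h\Big](p_i,\sigma_i).
\end{equation}
These operators depend only on the true columns, and not on the decisions of the decoder.

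\begin{lemma}\label{lem:H}
There are constants $B$, $\zeta>0$ and $L_0$ such that the following hold for $L\ge L_0$.

\noindent(a) If $\|\bs y\|^2\le2n$ and $\|\hat{\bs p}-\bs p\|^2\le\zeta^2n$, then the operators $\Lambda_i$ for the test of $\bs a^\ell$ satisfy $\sum_i\|\Lambda_i-H_i\|\le\delta b$.

\noindent(b) With the expectation taken over $\bs A$,
\[
\sum_i\E\Tr[S_{x_i}H_i]\ge(1+5\delta)b .
\]
\end{lemma}

\begin{proof}
(a) Expand $h(\hat p_i+a_i,\sigma_i-v_i)$ around $(\hat p_i+m_i,\sigma_i)$, take the mean, and then expand in $m_i$. Since $|v_i-v_i'|\le Cv_i^2$,
\[
\begin{aligned}
\Lambda_i={}&\Big[m_i\partial_ph+\frac{v_i}2\partial_p^2h-v_i\partial_\sigma h\Big](\hat p_i,\sigma_i)\\
&+O\big(m_i^2+v_i|m_i|+v_i^{3/2}\big).
\end{aligned}
\]
We have $|m_i|\le C|y_i|/L$, so the remainders sum to at most $Cb/\sqrt L$. Replacing $\hat p_i$ by $p_i$ costs at most
\[
\frac CL\sum_i(1+|y_i|)\,|\hat p_i-p_i|\le C\zeta b .
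\]
Since $|y-\langle y\rangle_B|\le y^2/B$, clipping costs at most $Cb/B$. The total is below $\delta b$ for suitable $B$, $\zeta$ and $L_0$.

(b) The variables $p_i$, $x_i-p_i-y_i$ and $y_i$ are independent centered Gaussians, with variances $1-\sigma_i$, $\sigma_i-V_{i\ell}$ and $V_{i\ell}$. Thus $\E[y_i\mid x_i,p_i]=V_{i\ell}(x_i-p_i)/\sigma_i$. Differentiating the Gaussian kernel then gives
\[
\begin{aligned}
\E[S_{x_i}\mid p_i]&=S(p_i,\sigma_i),\\
\E[y_iS_{x_i}\mid p_i]&=V_{i\ell}\,\partial_pS(p_i,\sigma_i).
\end{aligned}
\]
Without clipping, \eqref{eq:score} therefore gives $\E\Tr[S_{x_i}H_i]=v_if(\sigma_i)/2$. These terms sum to $bF_c/(2R)\ge(1+6\delta)b$. Clipping changes the sum by at most $Cb/B$, which is below $\delta b$ for large $B$.
\end{proof}

\subsubsection{Accumulated disturbance}

For the analysis, stop the run as soon as one of the following conditions fails:
\begin{enumerate}
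\item[(i)] there have been fewer than $\epsilon L$ faults;
\item[(ii)] $\|\bs y^\ell\|^2\le2n$ for the current section $\ell$;
\item[(iii)] $\|\hat{\bs p}-\bs p\|^2\le\zeta^2n$ for the current block.
\end{enumerate}
All three are determined by the history. Let $Q_\ell$ be the spectral projection $\mathbf 1\{\sum_iH_i<(1+4\delta)b\}$, with $H_i$ defined by \eqref{eq:H} for section $\ell$.

\begin{lemma}\label{lem:conc}
There are constants $\eta,\epsilon_0,\kappa_1>0$ with the following property. Let $\epsilon\le\epsilon_0$ and $L\ge L_0$, and let $M$ be large. In every $\eta$-perturbed run and for every information section $\ell$, immediately before the test of $\bs a^\ell$,
\[
\E\big[\mathbf 1\{\text{not stopped}\}\Tr(\Omega Q_\ell)\big]\le e^{-\kappa_1n}.
\]
\end{lemma}

\begin{proof}
Put $O_i=-LH_i/K$. Choose the constant $K$ so that $\|O_i\|\le1$ and $O_i$ is $\frac12$-Lipschitz in each of $p_i$ and $y_i$. Let
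\[
\mu=\sum_i\E\Tr[S_{x_i}O_i],\qquad\xi=\delta R/K .
\]
By Lemma~\ref{lem:H}(b) and $Lb=nR$, we have $\sum_iO_i\ge\mu+\xi n$ on the range of $Q_\ell$.

At each moment up to the test of $\bs a^\ell$, let $\bar O_i$ be the conditional mean of $O_i$ given the history, and let $Y=\bigotimes_i(I+\theta\bar O_i)$ with $\theta\le\theta_0$. The operator $\bar O_i$ depends only on $x_i$ and the revealed true entries of row $i$. Thus $Y$ does not change when a false column is tested or the jammer acts.

Suppose that a true column $\bs a$ of an earlier section is revealed. Afterwards, $(p_i,y_i)$ is conditionally Gaussian with a deterministic covariance. Each coordinate of its mean is an affine function of $a_i$ with slope in $[-1,1]$. So the new $\bar O_i$ is $1$-Lipschitz in $a_i$, and its mean is the old $\bar O_i$. By independence of the entries, the mean of the new $Y$ is the old $Y$.

Let $N_1$ count the true columns rejected so far. Let $N_2$ be the total size of the sets touched by the jammer so far. Consider
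\[
\Xi=\mathbf 1\{\text{not stopped}\}\,M^{-C_1N_1}e^{-3\theta N_2}\Tr(\Omega Y).
\]
By Lemma~\ref{lem:disturb}, the test of a false column multiplies the mean of $\Xi$ by at most $1+4/M$, and the test of a true column by at most $3e^{C\theta^2b}$.

If the jammer touches $k$ outputs, let $Y'$ be the product of the factors of $Y$ on the other outputs. Then
\[
(1-\theta)^kY'\le Y\le(1+\theta)^kY',
\]
and the mean of $\Tr(\Omega Y')$ is unchanged. Since $(1+\theta)/(1-\theta)\le e^{3\theta}$, the mean of $\Xi$ does not increase.

At the start, independence of the rows gives
\[
\E\,\Xi\le\prod_i\big(1+\theta\,\E\Tr[S'_{x_i}O_i]\big)\le e^{\theta(\mu+\eta n)} .
\]
There are at most $ML$ false and $L$ true columns. Hence, immediately before the test of $\bs a^\ell$,
\[
\E\,\Xi\le\exp\big(\theta\mu+\theta\eta n+C\theta^2n+6L\big).
\]
At that moment $\bar O_i=O_i$. From $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, we get
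\[
Y\ge\exp\Big(\theta\sum_iO_i-\theta^2n\Big)\ge e^{\theta\mu+\theta\xi n-\theta^2n}\,Q_\ell .
\]
If the run has not stopped, then $N_1<\epsilon L$ and $N_2\le\eta n$. The quantity in the lemma is therefore at most
\[
\exp\Big\{-n\Big(\theta\xi-4\theta\eta-C\theta^2-C_1R\epsilon-\frac{6R}b\Big)\Big\}.
\]
Take $\eta=\xi/16$, and fix $\theta\le\theta_0$ with $C\theta\le\xi/4$. Then choose $\epsilon_0$ with $C_1R\epsilon_0\le\theta\xi/8$, and take $M$ so large that $6R/b\le\theta\xi/8$. The lemma follows with $\kappa_1=\theta\xi/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\eta$ from Lemma~\ref{lem:conc}. We may decrease $\epsilon$, so assume that
\[
\epsilon\le\epsilon_0,\qquad\epsilon R\le0.05,\qquad4\epsilon\max_{r,c}W_{rc}\le\zeta^2 .
\]
A run that never stops has $\epsilon_{\rm sec}<\epsilon$. We bound the probability of each cause of stopping.

A sum of $n$ squared independent standard Gaussians exceeds $2n$ with probability at most $e^{-0.15n}$. Hence (ii) fails with probability at most $Le^{-0.15n}$.

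Suppose that (iii) fails while (i) holds. Then $\|\bs A(\bs\beta'-\bs\beta)\|^2>\zeta^2n$ for some $\bs\beta'$ that differs from $\bs\beta$ in at most $\epsilon L$ sections. For each fixed $\bs\beta'$ of this kind, the entries of $\bs A(\bs\beta'-\bs\beta)$ are independent centered Gaussians with variance at most $2\epsilon\max W_{rc}\le\zeta^2/2$. There are at most $2^LM^{\epsilon L}$ choices of $\bs\beta'$. So this event has probability at most $2^Le^{-0.1n}$.

For (i), consider a \emph{checked} run. Immediately before each true column $\bs a^\ell$ is tested, and provided the run has not stopped, it measures $\{Q_\ell,I-Q_\ell\}$ and aborts on the outcome $Q_\ell$. Insert these checks one at a time, from the last section to the first. Each new check is then preceded by an unchecked run, to which Lemma~\ref{lem:conc} applies. The gentle measurement lemma \cite{Win99} states that
\[
\|\Omega-(I-Q)\Omega(I-Q)\|_1\le\sqrt{8\Tr(\Omega Q)}
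\]
for any state $\Omega$ and projection $Q$. Apply it to the joint state of the outputs and the jammer's memory, and average over the history with Jensen's inequality. Including the probability of aborting, each insertion changes the law of the classical record by at most $4e^{-\kappa_1n/2}$ in total variation. The checked and original runs therefore differ by at most $4Le^{-\kappa_1n/2}$.

The checks depend only on the history, so \eqref{eq:law} remains valid in the checked run. By Lemma~\ref{lem:test}(a), each false column causes a fault with conditional probability at most $M^{-1-\delta}$. By Lemmas~\ref{lem:test}(b) and~\ref{lem:H}(a), each true column tested after a passed check causes a fault with conditional probability at most $M^{-\kappa_0}$. Let $N$ be the number of faults in the checked run. Since $\kappa_0\le\delta$,
\[
\E\,M^{\kappa_0N}\le(1+M^{\kappa_0-1-\delta})^{ML}\,2^L\le e^{2L}.
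\]
Thus $\mathbb P(N\ge\epsilon L)\le e^{2L-\kappa_0\epsilon Rn}$. Collecting the bounds,
\[
\begin{aligned}
\mathbb P(\epsilon_{\rm sec}>\epsilon)\le{}&Le^{-0.15n}+2^Le^{-0.1n}\\
&+4Le^{-\kappa_1n/2}+e^{2L-\kappa_0\epsilon Rn}.
\end{aligned}
\]
Since $L=nR/\log M$, this is at most $e^{-\kappa n}$ once $M_0$ and $L_0$ are large, with $\kappa>0$ independent of $M$ and $L$.
\end{proof}

\subsection{Capacity, converse and unknown channels}\label{app:rest}

\begin{proof}[Proof of Theorem~\ref{thm:capacity}]
(a) The processed channel satisfies Assumption~\ref{as:channel} and has Holevo information greater than $R$. Proposition~\ref{prop:area} and Lemma~\ref{lem:wave} give $R_W>R$ for both designs. Apply Theorem~\ref{thm:main}.

(b) Let $R_0$ be the desired rate. Choose an input map and a number $R$ with $R_0<R<\chi$. Choose $\omega$ and $\rho$ as in (a), and then $\Gamma\ge16\omega$ with $R(1-8\omega/\Gamma)>R_0$.

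For every rate below $1$, there are binary linear codes that correct a fixed positive fraction of arbitrary errors in linear time \cite{SS96}. Choose such an outer code with rate so close to $1$ that the overall rate still exceeds $R_0$. Let $2\epsilon$ be the fraction of errors that it corrects, and let $M\ge M_0$ be a fixed power of two. If $\epsilon_{\rm sec}\le\epsilon$, then at most a fraction $2\epsilon$ of the bits carried by the information sections are wrong, and the message is recovered. Averaging \eqref{eq:main} over the messages shows that some fixed $\bs A$ has average error probability at most $e^{-\kappa n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Choose an information block $c$ with $F_c<2R$, and let $\ell$ be one of its sections. Condition on $\mathcal E$, which consists of the first $\ell$ sections of $\bs A$ and the first $\ell-1$ sections of $\bs\beta$. Let $\bs s=\sum_{\ell'<\ell}\bs a^{\ell'}$.

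The measurement that produces the estimate $\hat\beta_\ell$ does not depend on the later sections, so we may average over them. Given $\mathcal E$ and the index $\beta_\ell$, the outputs are then in the state $\bigotimes_iS(s_i+a_i^\ell,V_{i,\ell+1})$. Apply the Holevo bound \cite{Hol73}. The Holevo quantity is at most the mean relative entropy to any reference state, so
\[
\begin{aligned}
I(\beta_\ell;\hat\beta_\ell\mid\mathcal E)
&\le\sum_i\E\,D\big(S(s_i+a_i^\ell,V_{i,\ell+1})\,\big\|\,S(s_i,V_{i\ell})\big)\\
&=\sum_i\big[\Psi(V_{i,\ell+1})-\Psi(V_{i\ell})\big]\\
&\le\frac12\sum_iv_if(V_{i,\ell+1}).
\end{aligned}
\]
The equality holds because $S(s_i,V_{i\ell})$ is the mean of $S(s_i+a_i^\ell,V_{i,\ell+1})$ given $s_i$. The last step uses Propositions~\ref{prop:mono} and~\ref{prop:area}.

If $\ell$ is among the first $\nu L/\Gamma$ sections of the block, then $V_{i,\ell+1}\ge\sigma_i-\nu$. We have $\frac12\sum_iv_if(\sigma_i)=bF_c/(2R)$, and $f$ is continuous. So for a small fixed $\nu>0$, the mutual information is at most $(1-\nu)b$. By Fano's inequality, each of these sections is wrong with probability at least $\nu-(\log2)/b$. Hence $\E\,\epsilon_{\rm sec}\ge\nu^2/(4\Gamma)$ for large $M$ and $L$.
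\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
Fix $R\in(R_0,\chi_0)$. The set $\mathcal K$ is compact in the metric $\max_x\|T_x-T'_x\|_1$. For $\lambda,s\in(0,1)$, let $\chi_{\lambda,s}(T)$ be the value of $\Psi(s)-\Psi(1)$ for the depolarized channel
\[
S_z=(1-\lambda)T_{\pi(z)}+\lambda I/d .
\]
This is the Holevo information of $z\mapsto S(\sqrt{1-s}\,z,s)$. It is continuous in $T$. By data processing and Proposition~\ref{prop:area}, it increases to $\chi$ as $\lambda$ and $s$ decrease to zero. By compactness, one pair $(\lambda,s)$ has $\chi_{\lambda,s}>R$ on all of $\mathcal K$. The receiver depolarizes the outputs with this $\lambda$. By Lemma~\ref{lem:wave}(a), one choice of $\omega$ and $\rho$ then gives $R_W>R$ throughout $\mathcal K$. Choose $\Gamma$, the outer code and $\epsilon$ as in the proof of Theorem~\ref{thm:capacity}(b).

Theorem~\ref{thm:main} assigns a radius $\eta(T)>0$ to each $T\in\mathcal K$. Finitely many of the open balls of radius $\eta(T)/3$ cover $\mathcal K$. Call their centers $T^j$, and put $\eta_j=\eta(T^j)$. Choose a power of two $M$ that is large enough for all these centers.

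Spend a small fixed fraction of the channel uses on pilots, with each letter of $\mathcal X$ sent equally often. Apply a fixed informationally complete measurement to each pilot output. By Hoeffding's inequality, this gives an estimate within $\min_j\eta_j/3$ of the actual channel, except with probability $e^{-\Omega(n)}$. The receiver picks a center $T^j$ within $2\eta_j/3$ of the estimate and runs Algorithm~\ref{alg} for that model. When the estimate is accurate, such a center exists and is within $\eta_j$ of the actual channel. The pilot outcomes are independent of $\bs A$ and of the other outputs. By Theorem~\ref{thm:main}, the average message error probability $P_e(\bs A,T)$ therefore satisfies
\[
\E\,P_e(\bs A,T)\le e^{-\kappa'n}\quad\text{for all }T\in\mathcal K,
\]
for some $\kappa'>0$. Here $n$ includes the pilots.

It remains to fix $\bs A$. For each $\bs A$, the function $P_e(\bs A,\cdot)$ is $n$-Lipschitz. The set $\mathcal K$ has an $e^{-\nu n}$-net of size at most $(Ce^{\nu n})^{|\mathcal X|d^2}$. Take $\nu=\kappa'/(2|\mathcal X|d^2)$. Summing the last display over the net shows that some $\bs A$ has $P_e=O(e^{-\kappa'n/2})$ at every point of the net. For this matrix, $P_e=O(e^{-\kappa'n/2})+ne^{-\nu n}$ on all of $\mathcal K$.
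\end{proof}

\end{document}
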